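# Adaptive Learning with Deflated Foregone Payoffs: Potential Maximization and Logit Choice

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the learning model of Heller and Sarin (2001), in games as well as decision problems, when agents both distort indirect payoff information and discount past experience. All agents use the same rule and always choose an action with the highest score. Payoff shocks are independent across actions, players and periods. The results describe long-run frequencies of play as the discount factor $\rho$ approaches one.

We show that deflating indirect payoffs turns the rule into a form of log-linear learning. In every finite potential game with additive, identically distributed normal shocks, a large enough deflation concentrates play on the global maximizers of the potential. Undistorted learning can fail to do this. Suppose instead that payoffs are bounded, that their distributions lie within $o(\sqrt{1-\rho})$ of a common one, and that deflated payoffs remain random and sometimes exceed direct ones. Then an individual's choice frequencies are asymptotically logit in expected utility, for an explicit utility function. Both results follow from a sharp formula for the rates at which habits are replaced.

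# 1 Introduction

People often think poorly of the options they have passed up. A commuter knows how long her own drive took, and she hears from colleagues about the other roads. If she suspects that they boast, she will add some minutes to every report. This looks like a costly habit of mind. Whichever road she happens to use will seem better than it is relative to the others, and a city of such commuters could settle into any pattern of traffic.

Heller and Sarin (2001) give a model in which this reasoning can be examined. An agent scores each action by a weighted average of the payoffs it has given her and of distorted reports of the payoffs it would have given her. She chooses the action with the highest score. When she does not discount the past, inflated reports can make her alternate among actions, and deflated reports can lock her into an inferior one. Heller and Sarin also show that an agent who discounts the past and ignores all reports is led to the maxmin action. Their main results leave open the general case, in which reports are used and the past is discounted. They do not treat games, and they defer the study of logit choice.

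In this paper we combine distortion with slight discounting, and find that the verdict on deflation is reversed. Lock-ins become long but finite habits, and the better habits last far longer. We prove three results, all for independent payoff shocks.

First, we find the rate at which one habit is replaced by another, up to a factor that tends to one, under a regularity condition which says that the deflation is large relative to the differences between actions (Proposition 1). This gives the long-run frequency of every action profile, whether or not the game has a potential.

Second, consider any finite potential game with additive shocks from a class that includes the normal distribution. If reports are deflated enough, play concentrates on the *global* maximizers of the potential (Proposition 2). In a game of common interest the players therefore coordinate on an efficient outcome. We give such a game in which players who take reports at face value do not.

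Third, logit choice need not be added to the model, because the model produces it. When payoffs are bounded and the actions are close, a deflating agent's frequencies are logit in expected utility (Proposition 3). No particular shape of the noise is needed. She also separates actions whose payoffs differ by much more than $1-\rho$, whereas discounted fictitious play needs differences of order $\sqrt{1-\rho}$.

Potential maximization is usually derived from log-linear learning (Blume (1993)), in which one player at a time revises her action and makes logit errors. Both assumptions matter. Selection depends on the form of the errors (Bergin and Lipman (1996)) and on the timing of revisions (Alós-Ferrer and Netzer (2010)). Marden and Shamma (2012) relax the timing and the information required, but keep randomization in the rule. Fictitious play with inertia reaches some pure equilibrium without selecting among them (Marden, Arslan and Shamma (2009)). Here every player revises in every period, and nobody errs or experiments. We know of no earlier result in which a rule of this kind selects the potential maximizers in all finite potential games.

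Logit choice has been derived from extreme value shocks (McFadden (1974)), from costly attention (Matějka and McKay (2015)), and from the accumulation of evidence up to a threshold (see Fudenberg, Strack and Strzalecki (2018)). Our mechanism is related to the last of these. That a bias toward one's current opinion can help an agent with limited memory or noisy choice has been shown by Wilson (2014) and by Lefebvre, Summerfield and Bogacz (2022). That adaptive learning generates attitudes to risk has been shown by Denrell (2007) and by Haupt and Narayanan (2022). Moran et al. (2020) study how long habits last when a logit rule is assumed.

Nearest in method is Williams (2018), who uses large deviations to study transitions between equilibria under discounted stochastic fictitious play, in the same limit as ours. His players choose stochastically and do not distort payoffs. The distortion is what makes every profile a possible habit here, and what makes the transition rates explicit. Our logit result also requires the rates themselves, and not just their exponential order.

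Section 2 sets out the model. Section 3 contains the main results. Section 4 compares deflation with truthful and inflated information. Section 5 summarizes, and the proofs are in the Appendix.

# 2 The Model

There are finitely many players. Player $p$ has a finite set $A^p$ of at least two actions, and $A=\prod_pA^p$ is the set of profiles. A decision problem is the case of one player.

In period $t$ nature draws a payoff $X_t^p(a)$ for every player $p$ and profile $a$. The draws are independent across $t$, $p$ and $a$, and their distributions do not depend on $t$. The *distortion* $D$ is a nondecreasing function, and we write $Y_t^p(a)=D(X_t^p(a))$. We call the collection of distributions of these variables the *environment*.

Let $a_t$ be the profile played. The *perceived payoff* of an action $i\in A^p$ and the *experience* gained with it are

$$(\tilde\pi_t^i,\;w_t^i)=\begin{cases}(X_t^p(a_t),\;1)&\text{if } i=a_t^p,\\ (Y_t^p(i,a_t^{-p}),\;\gamma)&\text{if } i\neq a_t^p,\end{cases}$$

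where $\gamma\in(0,1]$. The experience counter $N^i$ and the *score* $S^i$ follow

$$N_{t+1}^i=\rho N_t^i+w_t^i,\qquad N_{t+1}^iS_{t+1}^i=\rho N_t^iS_t^i+w_t^i\tilde\pi_t^i. \tag{1}$$

Each player chooses an action with her highest score. Ties are broken by any rule that does not foresee the draws. The initial values $S_0^i$ and $N_0^i\geq0$ are arbitrary. For one player this is the rule of Heller and Sarin. When $\gamma=1$ and $D(x)=x$ it is discounted fictitious play, applied to realized payoffs.

We assume throughout that, for some $\sigma>0$:

**(S)** The cumulant generating functions of all $X^p(a)$ and $Y^p(a)$ are finite and have second derivative at most $\sigma^2$.

This holds when the variables are bounded, as with finitely many states of the world. It also holds when payoffs are normal and $D$ is affine.

Write $\rho=e^{-\varepsilon}$, so that $\varepsilon\sim1-\rho$, and let $L=\lceil\varepsilon^{-2}\rceil$. A *habit* is a maximal run of at least $L$ periods in which the same profile is played. Let $f_T(a)$ be the fraction of the first $T$ periods in which $a$ is played. For $b\ne a$, let $J_T(a,b)$ be the fraction in which a habit of $a$ ends and the next habit is one of $b$.

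We write $(f,J)$ for a limit point of $(f_T,J_T)$ as $T\to\infty$. Statements about $(f,J)$ hold almost surely and for every limit point. Their error terms are deterministic, refer to $\rho\to1$, and do not depend on the initial values or on how ties are broken.

A function $\Phi$ is a *potential* for payoffs $u$ if $u^p(b)-u^p(a)=\Phi(b)-\Phi(a)$ whenever $a$ and $b$ differ only in the action of $p$ (Monderer and Shapley (1996)).

# 3 Deflated Indirect Payoffs

Call $(a,b)$ an *edge* if the two profiles differ in the action of exactly one player $p$. While $a$ is played, the advantage that $p$ perceives over the alternative in a single period is $W=X^p(a)-Y^p(b)$. Suppose that $EW>0$ and $P(W<0)>0$. Then $\Lambda(s)=\log Ee^{-sW}$ has a unique positive root $\theta$. Define

$$H(a,b)=-\int_0^\theta\frac{\Lambda(s)}{s}\,ds,\qquad m(a,b)=-\frac1\theta\log Ee^{-\theta X^p(a)}=\frac1\theta\log Ee^{\theta Y^p(b)}. \tag{2}$$

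The number $-\Lambda(s)/s$ is the certainty equivalent of $W$ under constant absolute risk aversion $s$. So $H$ is the area under the positive part of the curve of certainty equivalents. It will measure the strength of the habit. The number $m$ will be the level at which the two scores meet when the habit breaks.

The environment is *$(\beta,\kappa)$-regular* if $EW>0$ and $P(W<0)>0$ on every edge, and there are numbers $\bar x>\bar y$, with $g=\bar x-\bar y$, such that:

**(R1)** $\beta\sigma\leq g$, and $m(a,b)\geq\bar y+\beta g$ on every edge.

**(R2)** $|EX^p(a)-\bar x|\leq\kappa g$ and $|EY^p(a)-\bar y|\leq\kappa g$ for all $p$ and $a$, and $\max H-\min H\leq\kappa g^2/\sigma^2$.

Here $g$ is the typical deflation. Condition (R1) says that it is not negligible relative to the noise, and that reports are not nearly constant. Condition (R2) says that the differences between profiles are small relative to it. We verify both conditions in each application.

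**Proposition 1** *Fix $\gamma\in(0,1]$, the action sets, and $\beta\in(0,1)$. There is $\kappa>0$ such that the following holds in every $(\beta,\kappa)$-regular environment. For each edge there is a constant $\Gamma(a,b)>0$, depending only on $\gamma$ and the distributions of $X^p(a),Y^p(a),X^p(b),Y^p(b)$. Let $\nu$ be the stationary distribution of the Markov chain that moves along edges at the rates*

$$r(a,b)=\Gamma(a,b)\,\sqrt\varepsilon\;e^{-H(a,b)/\varepsilon}. \tag{3}$$

*Then, as $\rho\to1$, for every profile $a$ and every edge $(a,b)$,*

$$f(a)=(1+o(1))\,\nu(a),\qquad J(a,b)=(1+o(1))\,\nu(a)\,r(a,b).$$

*This remains true if the environment varies with $\rho$ and converges in distribution, provided that all the environments and their limit are $(\beta,\kappa)$-regular with the same $\bar x,\bar y,\sigma$. In that case $H$ is computed in the current environment and $\Gamma$ in the limit.*

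A habit ends when the chosen action has a long spell of bad luck while one alternative has a spell of good luck. The two scores then meet, and for a few periods the player may waver between the two actions. Deflation favors whichever one she is using, so the wavering ends quickly. A second player could change at the same time only through a second rare event. Hence habits change one player at a time, although nothing in the rule requires this. Most of the work in the proof goes into the moment of the switch, which determines $\Gamma$.

Our first application puts no restriction on the size of the payoff differences.

**Proposition 2** *Let $u$ be any finite game with potential $\Phi$. Let $X^p(a)=u^p(a)+\xi^p(a)$, where the shocks have a common distribution with mean zero whose cumulant generating function satisfies $0<\sigma_0^2\leq\psi''\leq\sigma_1^2$. Let $\gamma\in(0,1]$ and $D(x)=\delta x-c$ with $\delta>0$. There is $c_0$ such that, for every $c\geq c_0$, the frequency of the set of maximizers of $\Phi$ tends to one as $\rho\to1$.*

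*More precisely, let $\theta_c>0$ solve $\psi(-\theta)+\psi(\delta\theta)=c\theta$. Then $\theta_c\to\infty$ as $c\to\infty$, and there is $B$, independent of $c\geq c_0$, such that*

$$\limsup_{\rho\to1}\Big|\,\varepsilon\log f(a)+(1+\delta)\,\theta_c\,\big(\max\Phi-\Phi(a)\big)\Big|\leq B. \tag{4}$$

*If the shocks are normal with variance $\sigma^2$ and $\delta=1$, then $\varepsilon\log f(a)\to-2c\,(\max\Phi-\Phi(a))/\sigma^2$.*

The condition on $\psi$ holds for a normal shock, and for the sum of a normal shock and any independent bounded one.

The normal case with $\delta=1$ shows why the potential appears. If the deviating player gains $\Delta$ by moving from $a$ to $b$, then $H(a,b)=(c-\Delta)^2/2\sigma^2$ and $H(b,a)=(c+\Delta)^2/2\sigma^2$. The difference, $2c\Delta/\sigma^2$, is linear in $\Delta$, just as under log-linear learning. The same algebra gives detailed balance in Marcus's (1956) theory of reaction rates.

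Proposition 2 also applies to the distortion $D(x)=\delta x$, $0<\delta<1$, of Camerer and Ho (1999). Adding a fee $z$ to every payoff is then equivalent to setting $c=(1-\delta)z$. A large enough flat fee, which changes no incentive, thus leads these players to the maximum of the potential.

Our second application concerns bounded payoffs. Fix a compact interval $\mathcal I$ on which $D$ is Lipschitz, and a reference payoff $\xi$ with values in $\mathcal I$. With $\xi'$ an independent copy of $\xi$, assume:

**(D)** $ED(\xi)<E\xi$, $\;P(D(\xi')>\xi)>0$, and $D(\xi)$ is not constant.

Let $\theta>0$ solve $Ee^{-\theta(\xi-D(\xi'))}=1$. Thus $1/\theta$ is the riskiness of $\xi-D(\xi')$ in the sense of Aumann and Serrano (2008). Define the strictly increasing function

$$U(x)=\int_0^\theta\left(\frac{e^{sD(x)}}{Ee^{sD(\xi)}}-\frac{e^{-sx}}{Ee^{-s\xi}}\right)\frac{ds}{s}. \tag{5}$$

Say that the *stakes are at most $\eta$* if every $X^p(a)$ takes values in $\mathcal I$ and can be coupled with $\xi$ so that $E|X^p(a)-\xi|\leq\eta$. Actions may differ in their prizes, their probabilities, or both.

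**Proposition 3** *Assume (D), and fix $\gamma\in(0,1]$ and the action sets. There are $\eta_0>0$ and $B$ with the following property. If the stakes are at most $\eta\leq\eta_0$, and the game with payoffs $EU(X^p(a))$ has a potential $\Phi$, then*

$$\left|\,\log f(a)-\log\frac{e^{\Phi(a)/\varepsilon}}{\sum_be^{\Phi(b)/\varepsilon}}\right|\leq\frac{B\eta^2}{\varepsilon}+o(1), \tag{6}$$

*where $o(1)$ is uniform over these environments. In particular, in any decision problem with stakes $\eta=o(\sqrt\varepsilon)$,*

$$f(a)=(1+o(1))\,\frac{\exp\{EU(X(a))/\varepsilon\}}{\sum_b\exp\{EU(X(b))/\varepsilon\}}.$$

The agent averages payoffs linearly and always takes the best average. Yet she behaves like a logit chooser with Bernoulli utility $U$. Neither $U$ nor the precision $1/\varepsilon$ depends on $\gamma$ or on the number of actions.

The two terms of (5) have separate origins. The second is concave, because low direct payoffs break a habit. The first is convex in $D(x)$, because high reported payoffs start a new one. If $D$ is affine with positive slope, $U''$ increases from $-\infty$ to $+\infty$ on the real line. So $U$ is concave below a threshold and convex above it.

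For additive shocks and affine distortions the result can be stated in the original payoffs.

**Corollary 4** *Assume (D) with $D(x)=\delta x-c$. Let $u$ have potential $\Phi$, and let $X^p(a)$ be distributed as $\xi+\eta u^p(a)$.*

*(i) If $\eta=o(\sqrt\varepsilon)$, then up to factors $1+o(1)$, $f(a)$ is proportional to $\exp\{(1+\delta)\theta\eta\,\Phi(a)/\varepsilon\}$.*

*(ii) For every small enough fixed $\eta>0$, the frequency of the set of maximizers of $\Phi$ tends to one as $\rho\to1$.*

The distribution in (i) is the stationary distribution of Blume's log-linear learning. The shape of the noise enters only through $\theta$.

# 4 The Direction of the Distortion

Heller and Sarin found a discontinuity at $\rho=1$ for agents who ignore indirect information. Proposition 2 reveals another. When $\rho=1$ and $c$ is large, the law of large numbers shows that any profile is played forever with positive probability from suitable initial values. When $\rho$ is slightly below one, almost all periods are spent at maximizers of the potential.

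Discounting alone does not achieve this.

**Example 1** There are 400 players, each with an old and a new action. Every player's expected payoff is 1 if all choose the old action, and $k/200$ if $k\geq1$ players choose the new one. Shocks are additive and standard normal, $\gamma=1$, and the counters start at $1/(1-\rho)$. The unique efficient profile has everyone choosing the new action, and pays 2. If $D(x)=x-c$ with $c$ large, its frequency tends to one by Proposition 2. If $D(x)=x$, the frequency of the profile in which everyone chooses the *old* action tends to one, whatever the initial scores.

The second claim is proved in the Appendix. With undistorted information the players can leave the efficient profile through many small losses, and the cost of each is quadratic in its size. The single large loss that protects the old convention is harder to overcome. Deflation makes the comparison linear, so that only the sum of the losses matters.

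Deflation also matters for an individual.

**Proposition 5** *Consider a decision problem with payoffs in $\mathcal I$ and $D$ Lipschitz on $\mathcal I$. Let the payoff distributions converge as $\rho\to1$.*

*(i) If $D(x)=x$, $\gamma=1$, $\xi$ is not constant and the stakes are $o(\sqrt\varepsilon)$, then $f$ converges to the uniform distribution.*

*(ii) Suppose that $EY(a)>EX(a)$ for every action in the limit environment. Using the limit expectations, put*

$$s^a(x)=\frac{x\,EX(a)+(1-x)\gamma\,EY(a)}{x+(1-x)\gamma}.$$

*Then $f$ converges to the probability vector $\alpha$ that maximizes $\sum_a\int_0^{\alpha^a}s^a(x)\,dx$.*

The vector $\alpha$ solves the equations of Heller and Sarin's Lemma 1. So when all actions are inflated there is no discontinuity at $\rho=1$, and actions whose payoffs differ by $o(1)$ are chosen equally often in the limit.

Now let one action be better than the others by an additive amount $\eta$, with $\varepsilon\ll\eta\ll\sqrt\varepsilon$. The truthful agent of part (i) and the inflating agent of part (ii) choose it no more often than any other action. By Corollary 4, the deflating agent chooses it with frequency tending to one.

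# 5 Summary and Conclusions

We have analyzed agents who deflate what they hear about other actions and slowly forget the past. Under the conditions of Section 3, their play is a succession of habits whose rates of replacement are given by (3). Strong deflation selects the global maximum of a potential. At small stakes, deflation yields logit choice and an expected utility representation.

The results have limits. They concern the very long run, since habits last for a time exponential in $1/(1-\rho)$, and stronger deflation buys accuracy with longer waits. The threshold $c_0$ depends on the game. We have assumed independent shocks and a common learning rule. We have not determined what is selected when the deflation is comparable to the payoff differences, where changes by several players at once may matter.

# 6 Appendix

The change of measure below, combined with a local limit theorem, follows Bahadur and Rao (1960). Sums of the form $\sum_l\Lambda(\theta\rho^l)$ are used for autoregressions by Novikov and Kordzakhia (2008).

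We also use the *tree formula* (Freidlin and Wentzell (1984), Chapter 6). In an irreducible finite Markov chain, the stationary probability of $a$ is proportional to the sum, over spanning trees directed toward $a$, of the product of the rates on the tree. Hence multiplying the rates by factors in $[e^{-x},e^x]$ changes each log stationary probability by at most $2|A|x$.

**Preliminaries.** Let $\mathcal F_t$ be generated by the draws before period $t$ and the choices up to and including $t$. The letter $C$ denotes a finite constant, independent of $\varepsilon$ and of the history, that may change from line to line. Put $M=1/(1-\rho)$ and $M_k=\sum_{l<k}\rho^l$. Note that $M_k\geq\min\{k,1/\varepsilon\}/3$.

For $\varepsilon\leq1/2$, all counters lie in $[\gamma/2\varepsilon,\,2/\varepsilon]$ after finitely many periods. We consider only later periods. By (1), every score satisfies

$$S_{t+k}=\frac{\rho^kN_t}{N_{t+k}}\,S_t+\frac1{N_{t+k}}\sum_{l<k}\rho^{k-1-l}\,w_{t+l}\,\tilde\pi_{t+l}, \tag{7}$$

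and the weights sum to one. Let $e_{t,k}$ be the change in the right side when each $\tilde\pi_{t+l}$ is replaced by its expectation given $\mathcal F_{t+l}$. Since $\sum_l\rho^{2l}\leq1/\varepsilon$, assumption (S) and the Chernoff bound for martingales give

$$P(|e_{t,k}|>x\mid\mathcal F_t)\leq2\exp\left(-\frac{\gamma^2x^2}{8\sigma^2\varepsilon}\right). \tag{8}$$

To pass from probabilities to frequencies we use the following fact. If $l$ is fixed and the events $E_t$ belong to $\mathcal F_{t+2L}$, then

$$\frac1T\sum_{t<T}\big(1_{E_t}-P(E_t\mid\mathcal F_{t-l})\big)\to0\quad\text{a.s.} \tag{9}$$

This is the strong law for bounded martingale differences, applied to each residue class modulo $l+2L$.

**Conventions for Proposition 1.** We treat a convergent sequence of environments, which includes the case of a fixed one. By (S) and (R2), the cumulant generating functions and their derivatives converge locally uniformly. Hence $\theta$ and $m$ converge.

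A common affine change of $X$, $Y$ and the scores affects neither choices nor $H$. So we take $\bar x=1$ and $\bar y=0$. Put

$$\zeta=\min\{\beta/6,\;\gamma^2/120\},\qquad\tau=\gamma\zeta/8,$$

and require $\kappa\leq\zeta$. Then $\sigma\leq1/\beta$, and $\beta\leq m\leq1+\zeta$ by (R1) and Jensen's inequality.

An event is *rare* if its probability is at most $\exp(-k_0/\sigma^2\varepsilon)$ for all small $\varepsilon$. Here $k_0>0$ depends only on $\beta$, $\gamma$ and the action sets, and in particular not on $\kappa$. We lower $k_0$ finitely many times, so that a union of polynomially many (in $1/\varepsilon$) rare events is rare.

At a profile $a$, the *resting value* of an action is 1 if it is used in $a$ and 0 otherwise. Let $G_a$ be the set of score vectors within $2\zeta$ of the resting values in every coordinate. If $S_t\in G_a$, then $a_t=a$.

**Lemma 6** *Suppose that all scores at time $t$ lie in $[-3\zeta,1+3\zeta]$. Let $t'\geq t$ be the first time at which $L$ consecutive plays of one profile begin. Given $\mathcal F_t$, outside a rare event, $t'\leq t+\tau/\varepsilon$ and every score stays within $\zeta$ of its value at $t$ up to time $t+\tau/\varepsilon$. Moreover, for each fixed $K$, $P(t'>t+K\mid\mathcal F_t)\leq Ce^{-K/C}+o(1)$.*

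**Proof.** For $k\leq\tau/\varepsilon$, the new terms in (7) have total weight at most $2\tau/\gamma$. Their conditional means are within 2 of $S_t$. So a score moves by at most $\zeta/2+|e_{t,k}|$, and (8) gives the claim about scores.

Define a *trial* starting at time $s$ as follows. Let $a=a_s$. For each action $i$, let $Z_k^i$ be the discounted average of the $k$ payoffs that would be perceived for $i$ if $a$ were played in periods $s,\dots,s+k-1$. The weights are $\rho^l/M_k$. Let $F$ be the first $k\geq1$ at which $Z_k^i<1-3\zeta$ for some action used in $a$, or $Z_k^j>3\zeta$ for some action not used in $a$.

*If the scores at $s$ lie in $[-4\zeta,1+4\zeta]$, then $a$ is played in periods $s,\dots,s+F-1$.* Suppose that $a$ has been played for $k<F$ periods, with $k\geq1$. By (7),

$$S_{s+k}^i=(1-\lambda^i)S_s^i+\lambda^iZ_k^i,\qquad\lambda^i=w^iM_k/N_{s+k}^i.$$

The ratio of any two of the weights $\lambda^i$ is at most $4/\gamma^2$. Let $i=a^p$, let $j$ be another action of $p$, and put $z=S_s^i\geq S_s^j$. Then

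$$S_{s+k}^i-S_{s+k}^j\geq\lambda^i(1-3\zeta-z)+\lambda^j(z-3\zeta).$$

Both brackets are at least $-7\zeta$, and one of them is at least $1/4$. Since $\zeta<\gamma^2/112$, the right side is positive. The claim follows by induction.

Let $I$ be the total number of actions. Put $q=\zeta^2/6\sigma^2$, which is at least $q_0=\zeta^2\beta^2/6$. Each $Z_k^i$ is sub-Gaussian with variance parameter $\sigma^2/M_k$, so

$$P(F=k)\leq Ie^{-q\min\{k,1/\varepsilon\}}. \tag{10}$$

Choose $K_0$ with $I\sum_{k>K_0}e^{-q_0k}\leq1/2$. Consider the event that none of the first $K_0$ draws of any action falls more than $\zeta$ on the unfavorable side of its mean. By Cantelli's inequality it has probability at least $(\zeta^2/(\zeta^2+\beta^{-2}))^{IK_0}$. On this event, $F=k$ requires that $k>K_0$ and that the later centered draws shift some average by more than $\zeta$. This last event again obeys the bound in (10). Hence $P(F>1/\varepsilon)\geq p_0$, where $p_0>0$ depends only on $\beta$, $\gamma$ and $I$.

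For $0<h\leq1/2$, convexity gives $e^{hqF}\leq1+2he^{qF/2}$. Therefore

$$E\big[e^{hqF};\,F\leq1/\varepsilon\big]\leq1-p_0+2hI\sum_{k\geq1}e^{-q_0k/2}\leq1-p_0/2$$

for some $h>0$ depending only on $\beta$, $\gamma$ and $I$.

Start a trial at $t$. Whenever a trial started at $s$ has $F\leq1/\varepsilon$, start another at $s+F$. Let $t^*$ be the start of the first trial with $F>1/\varepsilon$. Summing over the number of trials gives $Ee^{hq(t^*-t)}\leq2/p_0$. So $P(t^*>t+K)\leq(2/p_0)e^{-hqK}$ for all $K$, and $t^*>t+\tau/\varepsilon$ is rare.

The expected number of trials is at most $1/p_0$. By (10), it is therefore rare for the last trial to have $F<L$. Outside these rare events, the scores at $t^*$ lie in $[-4\zeta,1+4\zeta]$, and the italicized claim gives $t'\leq t^*$. ■

**Lemma 7** *Almost surely, the periods in which some score exceeds $1/\varepsilon$ in absolute value have upper frequency at most $Ce^{-1/C\varepsilon^2}$. The periods in which $S_t\notin\bigcup_aG_a$ have upper frequency at most $e^{-k_0/\sigma^2\varepsilon}$, for small $\varepsilon$.*

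**Proof.** Let $Z_s$ be the largest absolute value of any $X_s^p(a)$ or $Y_s^p(a)$. By (S), $Ee^{Z_s^2/C}\leq C$. For large $t$, (7) shows that $|S_t^i|>1/\varepsilon$ requires

$$(1-\rho)\sum_{s<t}\rho^{t-1-s}Z_s>\gamma/5\varepsilon.$$

Apply Jensen's inequality to $x\mapsto e^{x^2/C}$, average over $t$, and use the strong law. This gives the first bound.

Now condition on $\mathcal F_{t-2L}$, with all scores at that time bounded by $1/\varepsilon$. By (7) and (8), outside a rare event all scores lie in $[-3\zeta,1+3\zeta]$ throughout $[t-L,t]$. Apply Lemma 6 at time $t-L+1$. Outside a rare event, a single profile $a$ is played in the $\lfloor L/2\rfloor$ periods before $t$. Applying (7) and (8) to those periods gives $S_t\in G_a$ outside a rare event. The second bound now follows from (9) and the first bound. ■

Let $E_t(a)$ be the event that $a$ is played in periods $t-L,\dots,t-1$ but not in period $t$. For $b\neq a$, let $E_t(a,b)\subset E_t(a)$ be the event that the next habit is one of $b$. Let $E_t^*(a)\subset E_t(a)$ be the event that no new habit begins by $t+L$. Put

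$$H_*=\min H,\qquad\chi=\exp\{-(H_*+k_0/\sigma^2)/\varepsilon\}.$$

**Lemma 8** *Condition on $\mathcal F_{t-L}$, and suppose that all scores at $t-L$ are bounded by $1/\varepsilon$ in absolute value. Uniformly over such histories:*

*(i) $P(E_t(a))\leq Ce^{-H_*/\varepsilon}$.*

*(ii) $P(E_t^*(a))\leq\chi$, and $P(E_t(a,b))\leq\chi$ if $(a,b)$ is not an edge.*

*(iii) If $S_{t-L}\in G_a$ and $(a,b)$ is an edge, then $P(E_t(a,b))=(1+o(1))\,r(a,b)+O(\chi)$, with $\Gamma(a,b)$ as described in Proposition 1.*

**Proof.** Let $\hat S_s$, for $t-L\leq s\leq t$, be the scores that would result if $a$ were played from $t-L$ on. On $E_t(a)$ they are the actual scores. We ignore the event that some draw in these periods exceeds $1/\varepsilon$ in absolute value. Its probability is at most $Ce^{-1/C\varepsilon^2}$ under every measure used below.

*Step 1: change of measure.* Fix an edge $(a,b)$ on which player $p$ moves from $i$ to $j$. Put

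$$W_l=X^p_{t-1-l}(a)-Y^p_{t-1-l}(b),\qquad V_k=\sum_{l=k}^{L-1}\rho^lW_l,\qquad V=V_0.$$

Since $\rho^{L/2}$ is exponentially small in $1/\varepsilon$, (7) gives

$$\rho^kM\big(\hat S_{t-k}^i-\hat S_{t-k}^j\big)=V_k+o(1),\qquad0\leq k\leq L/2. \tag{11}$$

Thus $E_t(a)$ implies that $V\leq1$ for some edge leaving $a$.

Let $\tilde P$ have density $e^{-\theta V}/Ee^{-\theta V}$ with respect to $P$. The function $x\mapsto\Lambda(\theta e^{-x})$ vanishes at 0, has integral $-H(a,b)$ over $[0,\infty)$, and has an integrable second derivative. The trapezoidal rule therefore gives

$$\log Ee^{-\theta V}=\sum_{l<L}\Lambda(\theta\rho^l)=-H(a,b)/\varepsilon+o(1).$$

For every event $E'$ it follows that

$$P(E',\,V\leq1)=e^{-H(a,b)/\varepsilon+o(1)}\,\tilde E\big[e^{\theta V};\,E',\,V\leq1\big]\leq Ce^{-H(a,b)/\varepsilon}\tilde P(E'). \tag{12}$$

Summing over edges proves (i).

*Step 2: the path of the scores.* Under $\tilde P$ the draws remain independent and satisfy (S). Only those entering $V$ are tilted. So (8) bounds the deviation of each $\hat S_s$ from its mean under $\tilde P$.

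For $k\leq L/2$, put $s=\theta\rho^k$. The means of the two competing scores are Riemann sums of the derivatives of the cumulant generating functions. Uniformly in such $k$,

$$\tilde E\hat S_{t-k}^i=-\frac1s\log Ee^{-sX^p(a)}+o(1),\qquad\tilde E\hat S_{t-k}^j=\frac1s\log Ee^{sY^p(b)}+o(1). \tag{13}$$

At $k=0$ both equal $m+o(1)$. Hence, outside an event that is rare under $\tilde P$, the scores $\hat S_t^i$ and $\hat S_t^j$ are within $\zeta$ of $m$, and all others are within $2\zeta$ of their resting values.

On $E_t(a)$ we may then apply Lemma 6 at time $t$. Outside a further rare event, the next habit begins by $t+\tau/\varepsilon$, and no score has moved by more than $\zeta$ by then. Because $m-2\zeta>3\zeta$, that habit is one of $a$ or of $b$. Apply (12) to the exceptional events and sum over edges. This proves (ii). It also shows that, for an edge,

$$P(E_t(a,b))=P(E_t(a,b),\,V\leq1)+O(\chi).$$

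By (12), it remains to show that when $S_{t-L}\in G_a$,

$$\Gamma_\varepsilon:=\varepsilon^{-1/2}\,\tilde E\big[e^{\theta V};\,E_t(a,b),\,V\leq1\big]$$

converges to a positive constant of the required form.

*Step 3: a local limit theorem.* Under $\tilde P$ the $W_l$ have variances bounded away from zero and bounded third absolute moments. So there is $z_0>0$ such that their characteristic functions are at most $e^{-z^2/C}$ in modulus for $|z|\leq z_0$.

Fix $z_1>0$. In the characteristic function of $V_k$, keep only the factors with $l\geq1/\varepsilon$ and $z_1\rho^l\leq z_0$. Over these $l$, the sum of $\rho^{2l}$ is of order $1/\varepsilon$. Hence, with $C$ depending on $z_1$,

$$\big|\tilde Ee^{\mathrm izV_k}\big|\leq e^{-z^2/C\varepsilon},\qquad|z|\leq z_1,\quad k\leq1/\varepsilon. \tag{14}$$

This holds even if payoffs lie on a lattice.

For fixed $K$, Riemann sums and $\Lambda(\theta)=0$ show that $V_K$ has mean $O(1)$ and variance $(v+o(1))/\varepsilon$, where $v=\Lambda'(\theta)/\theta>0$. By Lyapunov's theorem, $\sqrt\varepsilon\,V_K$ converges to $N(0,v)$.

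Let $\varphi$ be continuous and integrable, with compactly supported Fourier transform. Fourier inversion, (14) and dominated convergence give

$$\sup_x|\tilde E\varphi(V_k-x)|\leq C\sqrt\varepsilon\quad(k\leq1/\varepsilon),\qquad\varepsilon^{-1/2}\tilde E\varphi(V_K)\to(2\pi v)^{-1/2}\int\varphi.$$

Choose such a $\varphi$ that is strictly positive, for example the sum of two Fejér kernels with incommensurable scales. The first statement yields

$$\tilde P(V_k\in[x,x+1])\leq C\sqrt\varepsilon\qquad\text{for all }x\text{ and all }k\leq1/\varepsilon. \tag{15}$$

Apply the second statement to $\varphi(x)e^{\mathrm izx}$ and use Lévy's continuity theorem. It follows that $\varepsilon^{-1/2}$ times the law of $V_K$ converges vaguely to $(2\pi v)^{-1/2}$ times Lebesgue measure.

*Step 4: reduction to finitely many periods.* Choose $\tau'\in(0,1]$ with $\Lambda'(\theta e^{-\tau'})>0$. By (8), outside an event of $\tilde P$-probability $o(\sqrt\varepsilon)$, all the $\hat S_s$ are within $\varepsilon^{1/4}$ of their means. We may assume that this is so.

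Since $S_{t-L}\in G_a$, the scores of actions other than $i$ and $j$ then stay within $2\zeta+o(1)$ of their resting values. So do those of $i$ and $j$ up to time $t-L/2$, because the tilt is negligible until then. Afterwards (13) applies. The score of $i$ is at least $m-o(1)$, and it exceeds that of $j$ by $-\Lambda(s)/s+o(1)$. The function $-\Lambda(s)/s$ is strictly decreasing and vanishes at $\theta$. Hence the run of $a$ can end only by $j$ overtaking $i$, and only at a time $t-k$ with $k\leq\tau'/\varepsilon$.

Fix $R\geq1$ and an integer $K\geq1$. We bound the integral of $\varepsilon^{-1/2}e^{\theta V}1_{\{V\leq1\}}$ over three events.

- *$V<-R$.* By (15), the integral is at most $Ce^{-\theta R}$.
- *$V\geq-R$, and $V_k\leq1$ for some $K<k\leq\tau'/\varepsilon$.* This requires $\sum_{l<k}\rho^lW_l\geq-R-1$. That sum has mean at most $-k/C$, so the inequality has probability at most $C_Re^{-k/C}$. The sum is independent of $V_k$. By (15), the integral is at most $C_Re^{-K/C}$.
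- *$E_t(a)$ occurs and no new habit begins by $t+K$.* Condition on $\mathcal F_t$, and use Lemma 6 and then (15). The integral is at most $Ce^{-K/C}+o(1)$.

Outside these events, $E_t(a,b)$ occurs exactly when $i$ is chosen in periods $t-K,\dots,t-1$ and $j$ is chosen in periods $t$ and $t+K$.

*Step 5: the limit.* Suppose that the draws of periods $t,\dots,t+K-1$ lie in a fixed bounded set. During these periods the two scores are $m+o(1)$, and the counters are $N^i=M(1+o(1))$ and $N^j=\gamma M(1+o(1))$. By (1) and (11), the difference $M(S^i-S^j)$ starts at $V+o(1)$. Up to $o(1)$, its increments are

$$\begin{cases}X^p(a)-Y^p(b)&\text{when it is positive},\\[2pt] \gamma\,(Y^p(a)-m)-\gamma^{-1}(X^p(b)-m)&\text{when it is negative}.\end{cases} \tag{16}$$

In the limit environment, let $\Delta_k$ be the walk with exactly the increments (16). Let $\Sigma_k$ be an independent random walk whose steps have the law of $W$ tilted by $e^{-\theta W}$.

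Consider $\varepsilon^{-1/2}$ times the joint law under $\tilde P$ of $V$, of $W_0,\dots,W_{K-1}$, and of the draws of periods $t,\dots,t+K-1$, restricted to $V\in[-R,1]$. The variable $V_K$ is independent of all of these except $V$. By Step 3, this measure converges weakly to a product measure whose first factor is $(2\pi v)^{-1/2}dy$. Tightness follows from (15).

Each choice in periods $t-K,\dots,t+K$ is decided by the sign of one of finitely many expressions. Each expression is $V$, plus a linear function of the other variables, plus a constant, plus $o(1)$. Under the limit measure the zero sets of these expressions are null. So the errors $o(1)$ and the rule for ties do not affect the limit. With

$$\Gamma_{R,K}=\frac1{\sqrt{2\pi v}}\int_{-R}^0e^{\theta y}\,P\Big(\max_{1\leq k\leq K}\Sigma_k<y\Big)\,P(\Delta_K<0\mid\Delta_0=y)\,dy,$$

we obtain

$$\limsup_{\varepsilon\to0}|\Gamma_\varepsilon-\Gamma_{R,K}|\leq Ce^{-\theta R}+C_Re^{-K/C}.$$

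Take $R$ large and then $K$ large. This shows that $\Gamma_\varepsilon$ converges. Its limit $\Gamma(a,b)$ is determined by the numbers $\Gamma_{R,K}$, and hence by $\gamma$ and the four limit distributions.

It remains to show that the limit is positive. The steps of $\Sigma$ have mean $-\Lambda'(\theta)<0$. The mean of the second increment in (16) is nondecreasing in $m$, and $m\leq1+\zeta$. That mean is therefore at most $-\gamma+2\zeta/\gamma<0$. A random walk with negative drift has a strictly negative maximum over times $k\geq1$ with positive probability. Applying this to both walks bounds $\Gamma_{R,K}$ away from zero, uniformly in $R$ and $K$. ■

**Proof.** Proposition 1.

Take $\kappa=\min\{\zeta,\;k_0/(3|A|)\}$, and set $r(a,b)=0$ off edges. The events $E_t^*(a)$ and $E_t(a,b)\setminus E_t^*(a)$ belong to $\mathcal F_{t+2L}$, so (9) applies to them.

The event $E_t(a)$ is impossible if $S_{t-L}\in G_{a'}$ for some $a'\neq a$. By Lemma 7 and Lemma 8(i), the periods in which $S_{t-L}$ lies in none of these sets contribute $O(\chi)$ to $J$. Also by Lemma 7, the frequency of $G_a$ differs from $f(a)$ by at most $e^{-k_0/\sigma^2\varepsilon}$. Lemma 8 now gives

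$$J(a,b)=(1+o(1))\,f(a)\,r(a,b)+O(\chi),\qquad a\neq b. \tag{17}$$

In the sequence of habits, arrivals at a profile alternate with departures from it. Hence

$$\sum_{b\neq a}J(a,b)=\sum_{b\neq a}J(b,a). \tag{18}$$

Put $Q=e^{\kappa/\sigma^2\varepsilon}$ and $r_*=\sqrt\varepsilon\,e^{-H_*/\varepsilon}$. By (R2), $r_*/(CQ)\leq r(a,b)\leq Cr_*$ on edges. By the choice of $\kappa$, $\chi=o(r_*Q^{-2|A|})$.

For an edge $(a,b)$, (18) gives $J(a,b)\leq\sum_{a'\neq b}J(b,a')$. With (17), this yields

$$f(b)\geq\frac{f(a)}{CQ}-o(Q^{-2|A|}).$$

Some profile has frequency at least $1/|A|$, and edges connect all profiles. So $f(a)\geq Q^{-|A|}/C$ for every $a$.

By (18), $f$ is stationary for the rates $r'(a,b)=J(a,b)/f(a)$. By (17), $r'=(1+o(1))r$ on edges, and $r'=o(r_*Q^{-|A|})$ elsewhere. A spanning tree made of edges has weight at least $(r_*/(CQ))^{|A|-1}$. Any other spanning tree has weight $o(r_*^{|A|-1}Q^{-|A|})$. The tree formula gives $f(a)=(1+o(1))\nu(a)$. The claim for $J$ follows from $J(a,b)=f(a)r'(a,b)$. ■

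**Proof.** Proposition 2.

Assumption (S) holds with $\sigma=\max\{1,\delta\}\sigma_1$. On an edge, $\Lambda(s)=\Psi(s)-sz$, where

$$\Psi(s)=\psi(-s)+\psi(\delta s),\qquad z=c+u^p(a)-\delta u^p(b).$$

The function $\Psi(s)/s$ tends to zero at the origin. Its derivative is $s^{-2}\int_0^sx\Psi''(x)\,dx$, which lies between two positive constants. So for $z>0$ the root $\theta=\theta_z$ exists, and $d\theta_z/dz$ also lies between two positive constants. In particular, for large $c$ we have $EW>0$ and $P(W<0)>0$.

By (2), $H(a,b)=h(z)$ for a function $h$ with $h'(z)=\theta_z$. Since $h''$ is bounded,

$$H(a,b)=h(c)+\theta_c\big(u^p(a)-\delta u^p(b)\big)+O(1), \tag{19}$$

uniformly for large $c$.

To check regularity, take $\bar x=0$ and $\bar y=-c$, so that $g=c$. Then

$$m-\bar y=\delta u^p(b)+\psi(\delta\theta_z)/\theta_z\geq\delta^2\sigma_0^2\theta_z/2-O(1).$$

Thus (R1) holds for all large $c$, with some $\beta$ independent of $c$. Let $\kappa$ be given by Proposition 1. The means differ from $\bar x$ and $\bar y$ by $O(1)$, and $\max H-\min H=O(c)$ by (19). So (R2) holds for large $c$.

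Drop the term $O(1)$ from (19), and drop the factors $\Gamma$ from (3). The resulting rates satisfy

$$\frac{r(a,b)}{r(b,a)}=\exp\{(1+\delta)\theta_c(\Phi(b)-\Phi(a))/\varepsilon\}.$$

They are therefore reversible with respect to $\exp\{(1+\delta)\theta_c\Phi/\varepsilon\}$. Proposition 1 and the tree formula give (4). Once $(1+\delta)\theta_c$ times the smallest positive value of $\max\Phi-\Phi$ exceeds $B$, every profile that is not a maximizer has vanishing frequency.

For normal shocks and $\delta=1$ we have $h(z)=z^2/2\sigma^2$. Then $H(b,a)-H(a,b)=2c(\Phi(b)-\Phi(a))/\sigma^2$ exactly, and only the constants $\Gamma$ need to be dropped. ■

**Proof.** Proposition 3 and Corollary 4.

A subscript 0 refers to the environment in which all payoffs are distributed as $\xi$. Take $\bar x=E\xi$ and $\bar y=ED(\xi)$. One value of $\sigma$ serves for all payoffs in $\mathcal I$. Since $D(\xi)$ is not constant, Jensen's inequality gives $m_0>\bar y$. So (R1) holds strictly in this environment for some $\beta$. By continuity, there is $\eta_0$ such that every environment with stakes at most $\eta_0$ is $(\beta,\kappa)$-regular, with $\kappa$ given by Proposition 1.

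Let $\theta$ be as in (5). For $0\leq s\leq2\theta$, the functions $e^{-sx}$ and $e^{sD(x)}$ have Lipschitz constants $O(s)$ on $\mathcal I$. Hence

$$\Lambda(s)-\Lambda_0(s)=\left(\frac{Ee^{-sX^p(a)}}{Ee^{-s\xi}}-1\right)+\left(\frac{Ee^{sY^p(b)}}{Ee^{sD(\xi)}}-1\right)+O(s^2\eta^2),$$

and each bracket is $O(s\eta)$. Since $\Lambda_0'(\theta)>0$, the positive root of $\Lambda$ is $\theta+O(\eta)$. Between the two roots, $\Lambda=O(\eta)$. Using $\theta$ as the upper limit in (2) therefore changes the integral by $O(\eta^2)$. We obtain

$$H(a,b)=H_0+EU_1(X^p(a))-EU_2(X^p(b))+O(\eta^2),$$

where

$$U_1(x)=\int_0^\theta\left(1-\frac{e^{-sx}}{Ee^{-s\xi}}\right)\frac{ds}s,\qquad U_2(x)=\int_0^\theta\left(\frac{e^{sD(x)}}{Ee^{sD(\xi)}}-1\right)\frac{ds}s.$$

Note that $U_1+U_2=U$. Without the term $O(\eta^2)$ and the factors $\Gamma$, the rates are thus reversible with respect to $e^{\Phi/\varepsilon}$. By the tree formula, restoring the term $O(\eta^2)$ changes the log stationary probabilities by at most $B_1\eta^2/\varepsilon$, for some constant $B_1$.

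Put $B=B_1+1$. To prove (6) uniformly, it suffices to prove it along a subsequence of any sequence of environments with $\rho\to1$. Choose the subsequence so that the environments and $\eta$ converge, and apply Proposition 1. If $\eta\to0$, all limit payoffs are distributed as $\xi$. The constants $\Gamma$ are then equal and cancel. Otherwise $\eta^2/\varepsilon\to\infty$, and this term absorbs the bounded effect of the constants $\Gamma$. This proves (6). In a decision problem, $\Phi(a)=EU(X(a))$ is always a potential.

For the corollary, enlarge $\mathcal I$ so that it contains the support of $\xi$ in its interior. For affine $D$,

$$EU(\xi+y)=\int_0^\theta\big(e^{s\delta y}-e^{-sy}\big)\frac{ds}s=(1+\delta)\theta y+O(y^2).$$

So $(1+\delta)\theta\eta\Phi$ is a potential for the expected utilities up to an error $O(\eta^2)$, which can be included in the error term of $H$. Hence (6) holds with this potential and a larger $B$. Part (i) is immediate. Part (ii) follows because the positive gaps in this potential are of order $\eta$, and so exceed $B\eta^2$ when $\eta$ is small. ■

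**Proof.** Example 1.

Let $D(x)=x$ and $h=1/200$. The expected advantage of the old action is $1-h$ if all other players use it, and $-h$ otherwise. Write player $p$'s score difference, old minus new, as $R_t^p+Z_t^p$. Here $Z^p$ is the stationary discounted average of the differences between her two shocks. The remainder satisfies $R^p_{t+1}=\rho R_t^p+(1-\rho)\times(\text{expected advantage})$.

Eventually $R_t^p\geq-1.2h$. The $Z^p$ are independent Gaussian autoregressions whose law does not depend on play. Their variance is $2(1-\rho)/(1+\rho)$, which is at most $\varepsilon$ and asymptotic to it.

Call a stretch of $\lceil1/\varepsilon\rceil$ periods *favorable* if all the $Z^p$ exceed $1.2h$ throughout. In such a stretch everyone chooses the old action, and at its end every $R^p$ is at least $1/2$. Everyone then keeps the old action for as long as all the $Z^p$ exceed $-1/2$.

Start from any state in which all the $Z^p$ exceed $-1/2$. After $L$ periods they all exceed $4h$ with probability at least

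$$\exp\{-(400\cdot8h^2+o(1))/\varepsilon\}=e^{-(0.08+o(1))/\varepsilon}.$$

Since $4/e>1.2$, a favorable stretch then follows with probability tending to one. On the other hand, $P(Z_t^p\leq-1/2)\leq e^{-0.125/\varepsilon}$.

So, with probability tending to one, the $e^{0.1/\varepsilon}$ periods up to a given time contain a favorable stretch and no value $Z^p\leq-1/2$. The ergodic theorem for the process $Z$ completes the proof. ■

**Proof.** Proposition 5.

(i) The scores do not depend on choices. As $t\to\infty$ they differ by a vanishing amount from independent stationary discounted averages $\bar S^a$. By the ergodic theorem, $f(a)\geq P(\bar S^a>\max_{b\neq a}\bar S^b)$. The variables $(\bar S^a-E\xi)/\sqrt\varepsilon$ converge to independent normal variables with mean zero and the same positive variance. So each lower bound tends to $1/|A|$, and the frequencies sum to one.

(ii) Each $s^a$ is strictly decreasing. So $\alpha$ is unique, and $s^b(\alpha^b)\geq s^a(\alpha^a)$ whenever $\alpha^b>0$. Let

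$$x_t^a=(1-\rho)\sum_{l<t}\rho^{t-1-l}1_{\{a_l=a\}}.$$

For $d>0$, let $E_t$ be the event that some score $S_t^a$ differs from $s^a(x_t^a)$ by at least $d/2$. If perceived payoffs are replaced by their conditional means, the score becomes $s^a(x_t^a)+o(1)$ for large $t$. Draws more than $L$ periods old have total weight $o(1)$. By (8) and (9), the events $E_t$ therefore have upper frequency $o(1)$.

Fix $y>0$ and suppose that $x_t^a>\alpha^a+y$. Then $x_t^b<\alpha^b$ for some $b$. Hence $s^b(x_t^b)\geq s^a(x_t^a)+d$ for some $d>0$ that depends only on $y$ and the limit environment. So $a$ can be chosen at $t$ only on $E_t$. Considering the last time at which $x^a\leq\alpha^a+y$, we get for all $t$

$$x_t^a\leq\alpha^a+y+(1-\rho)+(1-\rho)\sum_{l<t}\rho^{t-1-l}1_{E_l}.$$

Averaging over $t$ gives $f(a)\leq\alpha^a+y+o(1)$. Since $y$ is arbitrary and both vectors sum to one, $f\to\alpha$. ■
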